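# Optimizing Threshold Policies for the Age of Incorrect Information With Hybrid ARQ Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis proposed multiple-threshold policies as a tractable way to minimize the Age of Incorrect Information (AoII) of an $N$-state Markov source over a hybrid automatic repeat request (HARQ) link with rate budget $R$. They left open whether these policies are optimal. We show that they need not be, and that restricting attention to them makes the problem harder. For every fixed channel and rational $R\in(0,1]$, it is NP-hard to approximate the least AoII of a threshold policy within a factor $1+c$, where $c>0$ depends only on the channel. The largest saving of such a policy over never transmitting is NP-hard to approximate within $N^{1/24}$. For every sufficiently small fixed $R$, hardness within $1+R$ persists for sources whose self-transition probabilities all exceed a prescribed $\theta<1$. On those same sources, the unrestricted optimum can be computed to accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.

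## I. Introduction

A remote monitor is useful only while its picture of the source is current. The Age of Information [2] measures how old that picture is. The Age of Incorrect Information (AoII) [3] measures how long it has been wrong. For a source $S_t$ and an estimate $W_t$, it equals

$$\delta_t\triangleq t-\max\{t'\le t:S_{t'}=W_{t'}\}.$$

Good transmission policies for this metric often wait until the age reaches a threshold. Such policies are optimal for symmetric sources [3] and in the birth-death model of [4]. For general continuous-time sources with preemption, thresholds that depend on the source and the estimate are optimal [5]. A similar result holds in discrete time for an age that restarts whenever the error changes [7]. The work [5] notes that exhaustive search over the thresholds is exponential, and both [5] and [6] turn to smaller threshold classes.

The closest work is [1], which treats arbitrary finite irreducible discrete-time sources over an HARQ link. It regards the unrestricted problem as intractable and searches instead in the class $\mathcal F(S,W,r)$, whose thresholds depend on the source, the estimate and the packet count. In its experiments this class matches the optimum. We ask whether that method, or any efficient replacement, can be guaranteed to find a nearly best threshold policy.

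In other settings, restricting a policy class is known to cause hardness. Examples are memoryless controllers [8] and blind stochastic controllers [9], the latter also by reduction from independent sets in cubic graphs. Best monotone policies of general Markov decision processes (MDPs) are computed by integer programming [10]. The reductions in [8], [9] are free to design the costs and the controlled dynamics. Here both are prescribed, and only an uncontrolled source can be chosen. We know of no earlier hardness result for AoII threshold policies.

Our contributions are the following.

- For sources with a positive diagonal, one linear program solves the unrestricted problem to accuracy $\zeta$. Its size is polynomial in the input length, $1/R$, $\log(1/\zeta)$, and the reciprocals of the smallest decoding and self-transition probabilities (Theorem 1).
- For general sources, every channel and every budget, the best threshold AoII is NP-hard to approximate within some constant factor. The best saving over silence is NP-hard to approximate within $N^{1/24}$ (Theorem 2).
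- Threshold policies may obtain an arbitrarily small fraction of the optimal saving. This answers the optimality question of [1] negatively (Corollary 1).
- For sufficiently small fixed budgets, hardness and suboptimality persist on arbitrarily slow sources, to which Theorem 1 applies (Theorem 3).

These are worst-case results, and the constants in them are small.

## II. Problem Definition

### A. Communication Model

We use the model of [1]. The source is an irreducible Markov chain with rational transition probabilities $p_{s,s'}$. A *channel* is a list of rationals $0<d(0)\le\dots\le d(r_{\max})\le1$. The system state is $X_t=(S_t,W_t,\delta_t,r_t)$.

In each slot the transmitter waits ($y_t=0$) or sends a packet ($y_t=1$). A packet is decoded with probability $d(r_t)$, independently of the source transition, and then $W_{t+1}=S_t$. Otherwise $W_{t+1}=W_t$. If a packet fails and $S_{t+1}=S_t\ne W_t$, then $r_{t+1}=\min(r_t+1,r_{\max})$. In all other cases $r_{t+1}=0$. Saturation at $r_{\max}$ is our convention for a case that [1] leaves implicit.

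The initial state is part of the input and lies in the regeneration set $\mathcal C=\{(s,s,0,0)\}$.

### B. Optimization Problem

Let $\bar J_\psi$ and $\bar R_\psi$ be the upper limits of the expected time averages of $\delta_t$ and $y_t$ under a policy $\psi$. For a class $\mathcal F$, put

$$J_{\mathcal F}(R)\triangleq\inf\{\bar J_\psi:\psi\in\mathcal F,\ \bar R_\psi\le R\}.$$

We write $J^*(R)$ when all causal policies are allowed, and $J_0$ for the AoII of never transmitting.

**Definition 1 (Threshold classes).** A *table* $n(s,w,r)\in\mathbb N\cup\{\infty\}$ prescribes transmission exactly when $\delta\ge n(s,w,r)$. The class $\mathcal F(S,W)$ consists of the tables with finite entries that do not depend on $r$. A policy in $\mathcal F^{\rm mix}$ picks a table at every visit to $\mathcal C$, using the history and randomization, and follows it until the next visit. A *threshold class* is any $\mathcal F$ with

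$$\mathcal F(S,W)\subseteq\mathcal F\subseteq\mathcal F^{\rm mix}.$$

Both $\mathcal F(S,W,r)$ and the class of two-table mixtures used in [1] are threshold classes.

Hardness refers to polynomial-time Turing reductions. We use two results on the independence number $\alpha(G)$ of a graph $G=(\mathcal V,\mathcal E)$.

- **(H1)** There is $\xi_0>0$ such that estimating $\alpha(G)/|\mathcal V|$ within $\pm\xi_0$ is NP-hard on cubic graphs [11].
- **(H2)** For every $\zeta>0$, approximating $\alpha(G)$ within a factor $|\mathcal V|^{1-\zeta}$ is NP-hard [12].

### C. Sojourns and Cycles

A *sojourn* is a maximal run of slots with one source value $s$. Its exit probability is $\varepsilon=1-p_{s,s}$. A transmitter is *persistent* if it sends until a packet is decoded or the sojourn ends. With $d_j=d(\min(j,r_{\max}))$ and $f_j=\prod_{i<j}(1-d_i)$, define

$$K(\varepsilon)=\sum_{j\ge0}(1-\varepsilon)^jf_j,\qquad D(\varepsilon)=\sum_{j\ge0}(1-\varepsilon)^jf_jd_j,\qquad \varphi(\varepsilon)=\frac{K(\varepsilon)}{D(\varepsilon)}.$$

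These functions are continuous on $[0,1)$, and $D(0)=1$. Put $m=K(0)=\varphi(0)$.

**Proposition 1.** *Consider a sojourn with $0<\varepsilon<1$ that starts with $W\ne S$, and condition on the past. Let $p$ be the probability that it contains a decoded packet. Under every policy:*

1. *$p\le D(\varepsilon)$;*
2. *the expected number of slots with $\delta>0$ is at least $K(\varepsilon)$;*
3. *the expected number of packets is at least $\varphi(\varepsilon)p$.*

*Persistence gives equality in all three. Moreover, $\varphi(\varepsilon)\ge m$.*

*Proof.* In slot $j=0,1,\dots$ of the sojourn the count is at most $j$, so decoding has probability at most $d_j$. This gives 1) and 2).

Let $K_r,D_r$ be the same sums started from count $r$. The ratio $D_r/K_r$ is an average of values at least $d(r)$, while $D/K$ is an average of $D_r/K_r$ and values at most $d(r)$. Hence $v_r\triangleq\varphi D_r-K_r\ge0=v_0$. Assign reward $\varphi$ to the first decoding and $-1$ to each packet. With continuation values $v$, transmitting at count $r$ yields $v_r$ and waiting yields $0$. No policy therefore earns more than $v_0=0$, which is 3).

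Finally, $1/\varphi$ averages the non-decreasing sequence $d_j$ with weights that shift toward small $j$ as $\varepsilon$ grows. ∎

Both of our constructions have a *hub* state $h$ and start at $(h,h,0,0)$. A *cycle* is an excursion of the source away from $h$ together with the following sojourn at $h$. Cycle lengths are i.i.d. with exponential tails, and their mean $\mu$ does not depend on the policy.

The system is *anchored* if $W=h$ and *stale* otherwise. The *carried age* on entering a state is the AoII in the preceding slot. A cycle is *clean* if it starts with carried age $0$. A clean cycle starts anchored. Under $\mathcal F^{\rm mix}$, its table is chosen before the excursion is drawn, and it stays in force at least until a packet is decoded or the hub is reached.

**Proposition 2.** *Let the slot cost be $\delta_t+\lambda y_t$ with $\lambda\ge0$.*

1. *If the first $j$ cycles have expected cost at least $jg-O(1)$, then $\mu(\bar J_\psi+\lambda\bar R_\psi)\ge g$.*
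2. *For a stationary policy, call the interval between consecutive clean starts a period. If it has finite mean length, then $\mu(\bar J_\psi+\lambda\bar R_\psi)$ is at most its expected cost.*

*Proof.* Let $t_j$ be the end of cycle $j$. The cost up to $t_j$ is $O(t_j^2)$. For any $\zeta>0$, the event $t_j>(1+\zeta)j\mu$ is exponentially unlikely and contributes $o(1)$ to the expected cost, which proves 1). Part 2) follows from the renewal-reward theorem, since a period contains at least one cycle. ∎

## III. The Unrestricted Problem

The work [1] proves that truncating the age is asymptotically harmless. We first give an explicit truncation level.

**Theorem 1.** *Suppose that $a\triangleq d(0)\min_sp_{s,s}>0$. Given rationals $R\in(0,1]$ and $\zeta\in(0,1)$, one can compute $J^*(R)$ within $\zeta$, together with a randomized policy satisfying*

$$\bar R_\psi\le R,\qquad \bar J_\psi\le J^*(R)+\zeta,$$

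*in time polynomial in the input length, $1/a$, $1/R$ and $\log(1/\zeta)$.*

*Proof.* We solve the standard state-action frequency program [13] with a truncated age. A coupling argument shows that its solution has an exponentially small tail. See Appendix A. ∎

The sources tested in [1] have their largest entries on the diagonal, so $1/a\le N/d(0)$ there. For $N\ge2$, every row has two positive entries, so $J^*(R)$ is at least the smallest positive transition probability. The theorem therefore also gives relative accuracy.

## IV. $\mathcal F(S,W,r)$: Hardness for General Sources

A decoded packet overwrites an estimate to which the source may soon return. The resulting loss grows with the age, so it can be right to transmit at a small age and wait at a large one. A table cannot do both. It can separate the two cases by overwriting the estimate earlier in one of them, and choosing where to do so encodes an independent set.

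### A. Construction

Fix a graph $G$ and a large integer $k$. Orient the edges arbitrarily. Add a vertex $0$ and an arc $(u,0)$ for each $u\in\mathcal V$. All paths below advance one state per slot.

Each vertex, including $0$, has a *block*, which is a path of $k$ states. Each arc has a *junction*, also a path of $k$ states. From the end of a junction the source goes to $h$ with probability $1-k^{-4}$. Otherwise it takes one of $k$ disjoint *detours*, chosen uniformly. A detour has $k^6$ states and leads back to the start of the junction.

With $x_0=\lceil k^4/m\rceil$, each arc $(u,v)$ contributes the following *routes*.

- **Fast:** block $u$, then the junction of $(u,v)$.
- **Slow:** block $v$, a private path of $2x_0$ states, then the same junction.
- **Toll** (only if $v\neq0$): block $u$, a private path of $x_0$ states, then $h$.

There are $\varrho=3|\mathcal E|+2|\mathcal V|$ routes. The hub has exit probability $\eta=Rk^{-24}$. On exit, the source picks a block with probability proportional to the number of routes that start there. At the end of the block it picks one of these routes uniformly. Every route thus has probability $1/\varrho$.

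### B. Analysis

**Proposition 3.** *For every threshold class $\mathcal F$,*

$$\mu\bigl(J_0-J_{\mathcal F}(R)\bigr)=\frac{k^4\alpha(G)}{\varrho}+O(k^3),\tag{1}$$

$$\mu\bigl(J_0-J^*(R)\bigr)\ge\frac{k^4(|\mathcal V|+|\mathcal E|)}{\varrho}-O(k^3),\tag{2}$$

*and $\mu J_0=O(k^8)$. The implied constants depend only on the channel.*

*Proof.* We compute the saving on each route and compare the fast and slow routes of each junction. See Appendix B. ∎

**Theorem 2.** *For every channel there is $c>0$ such that, for every fixed rational $R\in(0,1]$ and every threshold class $\mathcal F$, the following tasks are NP-hard on $N$-state irreducible sources:*

1. *approximating $J_{\mathcal F}(R)$ within a factor $1+c$;*
2. *approximating $J_0-J_{\mathcal F}(R)$ within a factor $N^{1/24}$.*

*Proof.* The numbers $\mu$ and $J_0$ are computable in polynomial time.

For 1), take $G$ cubic, so that $\varrho=13|\mathcal V|/2$. Let $k$ be a large constant and $c=k^{-5}$. The approximation error changes (1) by $O(k^3)$. We thus obtain $\alpha(G)/|\mathcal V|$ within $O(1/k)$, and (H1) applies.

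For 2), take any $G$ and $k=|\mathcal V|^3$. Then $N=O(|\mathcal V|^{23})$, and the saving multiplied by $\mu\varrho/k^4$ is $\alpha(G)+o(1)$. Now (H2) applies. ∎

**Corollary 1.** *For every channel and rational $R\in(0,1]$, some source has $J_{\mathcal F^{\rm mix}}(R)\ge(1+c)J^*(R)$. Moreover, $(J_0-J_{\mathcal F^{\rm mix}}(R))/(J_0-J^*(R))$ can be made arbitrarily small by the choice of source.*

*Proof.* Compare (1) and (2), first for a cubic graph with the constant $k$ above, and then for large complete graphs with $k=|\mathcal V|^3$. ∎

A two-table mixture with polynomially bounded thresholds can be evaluated in polynomial time by finite Markov chain calculations, as in [1]. Producing a nearly best threshold policy of that form is therefore NP-hard as well.

## V. $\mathcal F(S,W,r)$: Hardness for Slow Sources

Outside the hub, the preceding source moves in every slot. We now show that hardness survives when a decoded packet is almost always still correct on arrival.

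**Theorem 3.** *Fix a channel and $\theta\in(0,1)$. There is $R_0>0$ such that the following holds for every fixed rational $R\in(0,R_0]$ and every threshold class $\mathcal F$. On irreducible sources with $\min_sp_{s,s}\ge\theta$, approximating $J_{\mathcal F}(R)$ within a factor $1+R$ is NP-hard. Some such source also has $J_{\mathcal F}(R)\ge(1+R)J^*(R)$.*

### A. Construction

Put $\xi=\xi_0/4$. Choose $\varepsilon_0\le1-\theta$, the reciprocal of an integer, so small that $\varphi(\varepsilon_0)/(1-\varepsilon_0)\le9m/8$. By Proposition 1 and continuity, we can then choose a rational $\varepsilon\in(0,\varepsilon_0)$ with

$$\frac{\varphi(\varepsilon)}{1-\varepsilon}<\frac{\varphi(\varepsilon_0)}{1-\varepsilon_0},\qquad 36(1-D)\le\xi\,d(0),$$

where $D=D(\varepsilon)$ from now on. For a large multiple $k$ of $1/\varepsilon_0$, set

$$T=k^8,\qquad b=k^7,\qquad \ell=k^6,\qquad \lambda=\frac{2T^2}{5m},$$

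$$A=\lambda\varphi(\varepsilon),\qquad B=\frac{\lambda\varphi(\varepsilon_0)}{1-\varepsilon_0},\qquad \beta=(\ell-1)\Bigl(\frac{1-D}{D}+\varepsilon\Bigr).$$

The ratios $A/T^2$ and $B/T^2$ do not depend on $k$, and

$$0.4T^2\le A<(1-\varepsilon)B<B\le0.45T^2.\tag{3}$$

Let $G$ be cubic. By taking disjoint copies, assume $|\mathcal V|\ge T^3$. Compute a proper coloring $\chi:\mathcal V\to\{1,2,3,4\}$ greedily, and put $a_u=T+\chi(u)b$. The endpoint of an edge with the smaller $a_u$ is its *younger* endpoint.

A *corridor of length $L$* is a path of $\varepsilon_0L$ states, each with exit probability $\varepsilon_0$. Its mean traversal time is $L$. There is also a *gate* state for each vertex and each edge. The gates and the hub have exit probability $\varepsilon$. For a parameter $\eta\in[T^{-7},T^{-6}]$, the source moves as follows.

- On leaving $h$, it picks $u\in\mathcal V$ uniformly.
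- With probability $1-\eta$ it takes the *loop* of $u$, a corridor of length $\ell$ back to $h$.
- With probability $\eta$ it starts a *trip* along an *approach corridor* of length $a_u$ to gate $u$.
- On leaving gate $u$, it goes to $h$ with probability $q_u$, and otherwise to the gate of a uniformly chosen incident edge $e$.
- On leaving gate $e$, it goes to $h$ with probability $q_e$, and otherwise takes a *return corridor* of length $T$ to $h$.

All corridors are disjoint, and every state has $p_{s,s}\ge\theta$. Asymptotic notation refers to $k\to\infty$ and is uniform in $G$, $\eta$ and the policy.

### B. Choice of the Gate Probabilities

The quantities below will turn out to be costs-to-go on a trip through $u$, under the slot cost $\delta_t+\lambda y_t$. The letter $Y$ refers to leaving a gate and $V$ to entering one. The superscripts mean anchored with age about $a_u$ (a), stale with age about $a_u$ (s), and stale with a freshly reset age (f). The net cost of a decoding for an anchored system is denoted by $\Gamma$.

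Put $F^f=T^2/2+A+\beta T$ and $F=F^f+B$. For an edge $e$ at $u$, define

$$Y^a_{ue}=(1-q_e)F,\qquad Y^s_{ue}=q_e(A+\beta a_u)+(1-q_e)F,\qquad Y^f_{ue}=q_eA+(1-q_e)F^f,$$

$$\Gamma_{ue}=A+(1-\varepsilon)Y^f_{ue}+\varepsilon Y^s_{ue}-Y^a_{ue}=(1+q_e)A+\varepsilon q_e\beta a_u-(1-\varepsilon)(1-q_e)B.$$

For $e=\{u,v\}$, let $x_e=(a_u+a_v)/2$ and choose

$$q_e=\frac{(1-\varepsilon)B-A}{(1-\varepsilon)B+A+\varepsilon\beta x_e}.$$

Then $q_e=q+o(1)$ for a constant $q\in(0,1)$. With $\gamma=\varepsilon q\beta b=\Theta(k^{13})$,

$$\Gamma_{ue}=\varepsilon q_e\beta(a_u-x_e),\qquad \gamma/3\le|\Gamma_{ue}|\le2\gamma.\tag{4}$$

Thus transmitting at gate $e$ helps arrivals from the younger endpoint and hurts arrivals from the older one. Next define

$$V^a_{ue}=Y^a_{ue}+D\min(0,\Gamma_{ue}),\qquad V^s_{ue}=(1-D)Y^s_{ue}+D(Y^a_{ue}+\Gamma_{ue}).$$

With $\langle\cdot\rangle$ denoting the average over the three edges at $u$, put

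$$Y^a_u=(1-q_u)\langle V^a_{ue}\rangle,\qquad Y^s_u=q_u(A+\beta a_u)+(1-q_u)\langle V^s_{ue}\rangle,$$

$$Y^f_u=q_uA+(1-q_u)\langle Y^f_{ue}\rangle,\qquad \Gamma_u=A+(1-\varepsilon)Y^f_u+\varepsilon Y^s_u-Y^a_u.$$

The quantity $\Gamma_u$ is affine in $q_u$. It equals $-\varepsilon DqA+o(T^2)$ at $q_u=0$ and $2A+o(T^2)$ at $q_u=1$. We choose the rational $q_u$ for which

$$\Gamma_u=\kappa\triangleq d(0)\gamma/18.\tag{5}$$

Then $q_u=\varepsilon Dq/(2+\varepsilon Dq)+o(1)$, which is bounded away from $0$ and is at most $1/2$. The source is therefore irreducible. No gate probability depends on $\eta$.

### C. Analysis

Let $\sigma=\mathbb E[Z(Z+1)/2]=O(k^{12})$, where $Z$ is the traversal time of a loop. Define

$$\Phi_u=\frac{a_u^2}{2}+Y^a_u,\qquad g_0=(1-\eta)\sigma+\frac{\eta}{|\mathcal V|}\sum_u\Phi_u.$$

Let $\mathrm{vc}=1-\alpha(G)/|\mathcal V|$ be the relative size of a minimum vertex cover.

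**Proposition 4.** *Every $\psi\in\mathcal F^{\rm mix}$ satisfies*

$$\mu(\bar J_\psi+\lambda\bar R_\psi)\ge g_0+\eta\kappa\,(\mathrm{vc}-o(1)).$$

**Proposition 5.** *There are a policy $\psi_1\in\mathcal F(S,W)$ and a stationary policy $\psi_2$, neither depending on $\eta$, such that*

$$\mu(\bar J_{\psi_1}+\lambda\bar R_{\psi_1})\le g_0+\eta\kappa\,(\mathrm{vc}+\xi+o(1)),\qquad \mu(\bar J_{\psi_2}+\lambda\bar R_{\psi_2})\le g_0+o(\eta\kappa).$$

*Their rates are $\bar R_{\psi_i}=(1+O(k^{-6}))\,\eta\Pi_i/\ell$, where $\Pi_i=\Theta(1)$ does not depend on $\eta$.*

The proofs are in Appendices C and D.

*Proof of Theorem 3.* For small $R$, choose a large admissible $k$ with $k^{-59}\le R\le k^{-57}$. Consider the sources with $\eta=T^{-6}(1-k^{-4})^j$, for all integers $j\ge0$ such that $\eta\ge T^{-7}$. Their number does not depend on $G$.

Along this list, the rate of $\psi_i$ goes from $\Theta(k^{-54})$ to $\Theta(k^{-62})$, and consecutive rates differ by a factor $1+O(k^{-4})$. At the first source with $\bar R_{\psi_i}\le R$, we therefore have

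$$\mu\lambda(R-\bar R_{\psi_i})=O(\eta k^{12})=o(\eta\kappa).$$

Since $R/\eta\le1/k$ and $\mu\bar J_{\psi_i}=O(k^{12})$, we also have $R\mu\bar J_{\psi_i}=o(\eta\kappa)$.

Given an estimate $\tilde J\in[J_{\mathcal F}(R),(1+R)J_{\mathcal F}(R)]$ for each listed source, compute

$$\frac{\mu(\tilde J+\lambda R)-g_0}{\eta\kappa}.$$

This takes polynomial time. By Proposition 4, every value is at least $\mathrm{vc}-\xi$. By Proposition 5, the value at the source selected for $\psi_1$ is at most $\mathrm{vc}+2\xi$. The smallest value thus estimates $\mathrm{vc}$ within $\xi_0$, and (H1) applies.

Cubic graphs have $\mathrm{vc}\ge1/2$. At the source selected for $\psi_2$, it follows that

$$\mu\bigl(J_{\mathcal F}(R)-J^*(R)\bigr)\ge\eta\kappa/3\ge R\mu J^*(R).\qquad\blacksquare$$

## VI. Conclusion

Multiple-threshold policies are not always AoII-optimal. Unless P = NP, the search method of [1] also cannot be upgraded to a polynomial-time approximation scheme for its own policy class. For slow sources and small fixed budgets, the obstacle is the threshold restriction itself, since the unrestricted problem can be solved efficiently there.

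We have not optimized $c$ or $R_0$, and the savings in Theorem 2 are a small part of the total AoII. The results therefore do not conflict with the good numerical performance reported in [1]. Whether hardness holds for slow sources at moderate budgets remains open.

## Appendix

### A. Proof of Theorem 1

Let $M=\lceil40/a^2\rceil$ and $\Delta=2iM$, where $i$ is the least integer with

$$\Delta\ge4\Bigl(\frac4{aR^2}+\frac1a\Bigr),\qquad 2M2^{-i}\le\zeta.$$

Replace the age by $\min(\delta,\Delta)$ in both the state and the cost. Minimize the mean truncated age over state-action distributions that satisfy the balance equations and have rate at most $R$. Let $x^*$ solve this linear program, with value $J_\Delta$. Limit points of the expected empirical frequencies of any feasible policy are feasible for it, so $J_\Delta\le J^*(R)$.

**The multiplier.** By duality, there is $\lambda\ge0$ such that $x^*$ minimizes age plus $\lambda$ times rate over all balanced distributions, with value $g=J_\Delta+\lambda R$. A transmission leads to $\mathcal C$ with probability at least $a$. Transmitting independently with probability $R/2$ therefore gives $g\le2/(aR)+\lambda R/2$. Hence $\lambda\le4/(aR^2)$.

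Every recurrent class of a stationary policy meets $\mathcal C$: either it contains a transmission, or $W$ is constant on it and the source visits $W$. Also, always transmitting reaches any prescribed state of $\mathcal C$ almost surely. The optimal average cost is thus $g$ from every state.

A finite MDP with constant optimal average cost has a solution $v$ of the Bellman equation [13, Chs. 8–9]. Averaging the Bellman inequalities against $x^*$ shows that $x^*$ uses only minimizing actions.

**A coupling bound.** Run two systems on the same source path. A *leader* $X'$ uses a stationary rule with minimizing actions, and a *follower* $X$ uses any policy. For a stopping time $\tau$ with finite mean, the Bellman equation gives

$$v(X_0)-v(X'_0)\le\mathbb E\Bigl[\sum_{t<\tau}(\mathrm{cost}_t-\mathrm{cost}'_t)+v(X_\tau)-v(X'_\tau)\Bigr].\tag{6}$$

Let $\Lambda$ be the largest difference of $v$ between states with the same source value, and start from a pair attaining it. The follower acts in three phases.

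1. It transmits until it reaches $\mathcal C$. The expected excess cost is at most $(\lambda+\Delta)/a$.
2. It waits until the leader is in $\mathcal C$. Its age never exceeds the leader's, so there is no excess cost.
3. It transmits once, at cost at most $\lambda+\Delta$. The two states then coincide with probability at least $a$.

Hence $\Lambda\le(\lambda+\Delta)(1+1/a)+(1-a)\Lambda$, and so $\Lambda\le4\Delta/a^2$.

**The tail.** Now start both systems in one state with age at least $\Delta/2$. Let $\tau$ be the leader's hitting time of $\mathcal C$, and let the follower always transmit. The follower's age satisfies $\mathbb E[\delta_{t+1}\mid\text{past}]\le(1-a)\delta_t+1$, so

$$a\,\mathbb E\sum_{t<\tau}\delta_t\le\Delta+\mathbb E\tau.$$

By (6),

$$(\Delta/2-\lambda-1/a)\,\mathbb E\tau\le\Delta/a+\Lambda\le5\Delta/a^2.$$

Thus $\mathbb E\tau\le20/a^2$ and $\Pr(\tau>M)\le1/2$. In the stationary process defined by $x^*$, the untruncated age therefore satisfies $\Pr(\delta\ge\Delta/2+jM)\le2^{-j}$. It follows that

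$$\mathbb E(\delta-\Delta)^+\le2M2^{-i}\le\zeta.$$

**The policy.** Draw a recurrent class of the stationary rule defined by $x^*$, with probability equal to its mass. Transmit until the system reaches a state of $\mathcal C$ in that class, and follow the rule thereafter. The rate is that of $x^*$, and the AoII is at most $J_\Delta+\zeta$. ∎

### B. Proof of Proposition 3

If an excursion lasts $Z$ slots, silence costs $Z(Z+1)/2$ in that cycle. Hence $\mu J_0=\mathbb E[Z(Z+1)/2]=O(k^8)$. The *saving* of a cycle is $Z(Z+1)/2$ minus its total AoII.

**Cycles that are not clean.** If a hub sojourn has $I$ incorrect slots, the next cycle fails to be clean with probability $\eta\,\mathbb EI$. Remove one unit of cost from each of these slots, and instead charge $1/\eta$ to each cycle that is not clean. This preserves the expected total cost up to a boundary term.

Since $1/\eta>\mu J_0$, such cycles now have negative expected saving. By Proposition 1, a stale arrival at $h$ with carried age $x$ still costs at least $xK(\eta)=x(m-O(\eta))$ in expectation.

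**Clean cycles.** Fix a fast or slow route. Let $\pi_1$ be the probability of a decoding during the first pass through the junction. Let $\pi_0\ge\pi_1$ be the probability of any decoding in the cycle up to the end of that pass. The number $\nu$ of detours taken is independent of these events. Before the hub, the age can reset only at a state visited earlier in the excursion.

- If $\nu=0$, there is no reset. A stale arrival costs at least $2k^4-O(k)$ on a slow route.
- If $\nu=1$, resets occur only in the last $k$ slots. They save $O(k^7)$ and contribute $O(k^3)$ in expectation.
- If $\nu=2$ and the detours differ, then $Z=2k^6+O(k^4)$. Resets in the second pass save at most $k^{12}+O(k^{10})$ and require a decoding in the first pass. Resets in the third pass save $O(k^7)$. The contribution is at most $k^4\pi_1+O(k^2)$.
- Two equal detours contribute $O(k^{-9}\cdot k^{12})=O(k^3)$, and $\nu\ge3$ contributes $O(1)$.

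Up to $O(k^3)$, the expected saving is therefore at most $k^4\pi_1$ on a fast route. On a slow route it is at most $k^4\pi_1-2k^4\pi_0\le-k^4\pi_0$. On a toll route it is at most $-k^4$ times the probability of a decoding.

**The threshold restriction.** Condition on the table. Let $z_u$ be the probability of a decoding in block $u$. It is the same for all routes from that block.

For an arc $(u,v)$, let $w$ be the first-pass decoding probability of a system that enters the junction anchored on the fast route. The count is $0$ throughout the junction, and ages are larger on the slow route. An anchored slow arrival thus decodes with probability at least $w$. In units of $k^4$, the two routes together save at most

$$z_u+(1-z_u)w-\bigl(z_v+(1-z_v)w\bigr)=(1-w)(z_u-z_v)\le z_u-\min(z_u,z_v).$$

For $v\ne0$, the toll route subtracts $z_u$. The sum over all routes is therefore at most

$$\sum_{u\in\mathcal V}z_u-\sum_{\{u,v\}\in\mathcal E}\min(z_u,z_v)=\int_0^1\bigl(|\mathcal I_t|-e(\mathcal I_t)\bigr)\,dt\le\alpha(G).$$

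Here $\mathcal I_t=\{u\in\mathcal V:z_u>t\}$ spans $e(\mathcal I_t)$ edges. The last inequality follows by deleting one endpoint of each of them. Proposition 2 now gives the upper bound in (1).

**Attaining the bound.** Let $\mathcal I$ be a maximum independent set. Use threshold $1$ in the following places:

- at the hub;
- in block $u\in\mathcal I$, when $W=h$;
- in any junction, when $W$ is neither $h$ nor a state of that junction;
- in the junction of $(u,v)$ with $v\in\mathcal I$, when $W=h$.

Use threshold $3k^6$ everywhere else. In a clean cycle, this is reached only if $\nu\ge3$.

A run of $k$ attempts fails with probability $(1-d(0))^k$. When $\nu=2$, a junction value decoded in the first pass is held and produces a reset in the second. A stale arrival with carried age $x$ costs at most $mx+O(1)$. The route estimates above are thus attained up to $O(k^3)$.

In units of $k^4$, an arc $(u,0)$ with $u\in\mathcal I$ saves $1$. An edge with its tail in $\mathcal I$ gains $1$ on the fast route and loses $1$ on the toll route. An edge with its head in $\mathcal I$ gains $1$ on the fast route and loses $1$ on the slow route. Other arcs contribute $0$. The total is $\alpha(G)$.

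After each cycle, a period continues with probability $O(\eta)$. Its number of incorrect slots has $L^4$ norm $O(k^6)$. By the Cauchy–Schwarz inequality, periods with several cycles add $O(k^{12}\sqrt\eta)=O(1)$ to the expected cost. The rate is $O(k^4\eta)\le R$. Proposition 2 completes the proof of (1).

For (2), transmit only at the hub when $\delta>0$, and in junctions when $W=h$ and $\delta\le2k$. By the same estimates, each fast route saves $k^4-O(k^3)$, while the other routes are unaffected. ∎

### C. Proof of Proposition 4

Call an excursion *typical* if every sojourn in it lasts at most $k$ slots and every corridor of length $L$ is traversed in $L\pm k^{9/2}$ slots. By geometric tails and Bernstein's inequality, this fails with probability $e^{-\Omega(k)}$. The same bound holds for the remainder of an excursion, conditionally on the past, at each entry to a gate or corridor. Costs are nonnegative and all claimed bounds are polynomial in $k$, so discarding atypical outcomes loses only $e^{-\Omega(k)}$.

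**Step 1: Accounting.** Put $\hat x=\min(x,2T)$ and $Q(x)=A+\beta\hat x$. To a cycle starting with carried age $x$, assign the potential

$$H=(\ell-1)\hat x+Q(x)\mathbf 1\{\text{stale}\}.$$

Consider a stale arrival at $h$ with carried age $x$, and let $p\le D$ be the decoding probability in that sojourn. With probability $p\varepsilon$, the decoding comes in the last slot and does not reset the age. By Proposition 1, the expected hub cost plus the next potential is at least

$$pA+p\varepsilon(\ell-1)\hat x+(1-p)\bigl(A+(\beta+\ell-1)\hat x\bigr).$$

This is non-increasing in $p$. At $p=D$ it equals $Q(x)$, by the choice of $\beta$.

Now consider sojourns entered with $W\ne S$. A *paid reset* occurs when such a sojourn contains a decoding and the source then stays. Define the *charged cost* of an excursion as the sum of

- its AoII;
- $A$ for each such gate sojourn containing a decoding;
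- $B$ for each paid reset in a corridor;
- $Q(x)$, if it reaches $h$ stale with carried age $x$.

A first decoding in a corridor sojourn yields a paid reset with probability $1-\varepsilon_0$. Proposition 1 therefore gives

$$\mathbb E[\text{cycle cost}+H_{\rm next}]\ge\mathbb E[\text{charged cost}].\tag{7}$$

Steps 2–5 treat a clean trip through $u$. The source never returns to a state within a trip, so every reset is paid. On a typical stretch of $Z=O(T)$ slots with $j\le3$ resets, at least $Z-jk$ slots are incorrect, and they form at most $j+1$ runs. Their total AoII is at least

$$\frac{Z^2}{2(j+1)}-o(T^2).\tag{8}$$

Call the system *old* if its carried age is at least $a_u-k^{9/2}$, a number that exceeds $T$. In Steps 2–5, bounds on expected charged costs hold up to $o(k^{13})$.

**Step 2: The return corridor.** We claim that an old entry costs at least $F$. Let $j$ be the number of resets. Up to $o(T^2)$, the cost is at least

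- $3T^2/2$ if $j=0$;
- $A+2B+T^2/6$ if $j=2$;
- $A+3B$ if $j\ge3$.

By (3), each of these exceeds $F$ by $\Omega(T^2)$.

For $j=1$, let $t$ and $z$ be the numbers of incorrect slots in the corridor before and after the reset. Then $t+z\ge T-2k^{9/2}$, and the cost is at least

$$A+B+Tt+\frac{t^2}2+\frac{z^2}2+\beta z.$$

If $t>T$, this exceeds $F$. Otherwise it is at least

$$F+t^2-\beta t-O(k^{25/2})\ge F-\beta^2/4-O(k^{25/2}),$$

which proves the claim.

Similarly, a stale entry of any age costs at least $F^f$. For $j=0$ the cost is at least $A+Z^2/2+\beta Z=F^f-O(k^{25/2})$. For $j=1$ it is at least $A+B+T^2/4-o(T^2)$, and for $j\ge2$ it is at least $A+2B$.

**Step 3: The gates.** By Step 2, leaving gate $e$ costs at least $Y^a_{ue}$ if anchored and old, $Y^s_{ue}$ if stale and old, and $Y^f_{ue}$ if stale with any age.

Let $p\le D$ be the decoding probability at that gate. A decoding is charged $A$ and resets the age with probability $1-\varepsilon$. An anchored old entry therefore costs at least

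$$Y^a_{ue}+p\,\Gamma_{ue}\ge V^a_{ue}.\tag{9}$$

A stale old entry costs at least $(1-p)Y^s_{ue}+p(Y^a_{ue}+\Gamma_{ue})\ge V^s_{ue}$, because $Y^s_{ue}-Y^a_{ue}\ge q_eA>\Gamma_{ue}$. Any stale entry costs at least $Y^f_{ue}$.

It follows that $Y_u^a,Y_u^s,Y_u^f$ are the corresponding bounds on leaving gate $u$. By (5), an old system that decodes at gate $u$ pays at least $Y^a_u+\kappa$. So does a stale old system that does not decode there, since $V^s_{ue}\ge V^a_{ue}$ gives $Y^s_u\ge Y^a_u+q_uA$.

**Step 4: The approach corridor.** If this corridor contains no reset, it costs at least $a_u^2/2$ and the system enters gate $u$ old.

Suppose it contains a reset, and condition on the history up to gate $u$. Let $\omega\ge q_u$ be the probability that the trip skips the return corridor. The definitions give

$$\Phi_u=\omega T^2/2+(1-\omega)(T^2+A+B)+o(T^2).$$

If the return corridor is skipped, the trip is charged at least $A+B\ge0.8T^2$. Otherwise the trip lasts $2T+o(T)$ slots, and with $j\ge1$ resets its charges are at least $B+jA$. By (3), together with (8) when $j\le3$, its charged cost is then at least $T^2+A+B-o(T^2)$. The conditional expectation is thus at least

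$$\Phi_u+0.3\,\omega T^2-o(T^2)\ge\Phi_u+\kappa.$$

In summary, a clean trip through $u$ costs at least $\Phi_u$. Conditionally on a decoding at or before gate $u$, it costs at least $\Phi_u+\kappa$.

**Step 5: The table defines a vertex cover.** For each edge $e$, mark its older endpoint if $n(e,h,0)\le x_e$, and its younger endpoint otherwise. The marked vertices form a vertex cover.

In the first case, a typical anchored arrival from the older endpoint transmits in its first slot at gate $e$, so $p\ge d(0)$. In the second case, a typical anchored arrival from the younger endpoint has age at most $a_u+k^{9/2}+2k<x_e$ throughout the sojourn. It sends nothing, and its count stays at $0$.

In both cases, (4), (9) and $D\ge d(0)$ show that the arrival from the marked endpoint pays at least $V^a_{ue}+d(0)\gamma/3$. Leaving a marked gate $u$ anchored therefore costs at least

$$Y^a_u+\frac{1-q_u}{3}\cdot\frac{d(0)\gamma}{3}\ge Y^a_u+\kappa.$$

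With Step 4, a clean trip through a marked vertex costs at least $\Phi_u+\kappa$.

**Step 6: Loops and the long-run average.** Consider a cycle that starts with carried age $x$ and takes a loop not containing $W$. Let the loop be typical, with duration $Z$. Without a reset, its charged cost is at least

$$\hat xZ+Z(Z+1)/2+Q(x)\mathbf 1\{\text{stale start}\}.$$

With a reset it is at least $A+B$, which is larger, since the displayed expression is at most $A+O(k^{14})$. The expectation is therefore at least $\sigma+H+\hat x-e^{-\Omega(k)}$.

For a clean cycle, $H=0$ and $e^{-\Omega(k)}=o(\eta)$. Hence (7) and Step 5 give

$$\mathbb E[\text{cycle cost}+H_{\rm next}]-H\ge g_0+\eta\kappa\,(\mathrm{vc}-o(1)).\tag{10}$$

For any other cycle, $\hat x\ge1$, and a loop avoiding $W$ is taken with probability at least $1-2T^{-3}$. Since $\sigma+H=O(T^2)$, the left side of (10) is at least $\sigma+1-o(1)$. The right side is $\sigma+o(1)$, so (10) holds again.

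The potential is bounded. Summing (10) over cycles and applying Proposition 2 finishes the proof. ∎

### D. Proof of Proposition 5

Let $\mathcal U$ be a minimum vertex cover and $n_0=\lceil T+b/2\rceil$. The policy $\psi_1$ uses threshold $1$ at the hub. It uses threshold $n_0$

- at the gates $u\in\mathcal U$;
- at edge gates when $W\ne h$;
- at gate $e$ when $W=h$, if the younger endpoint of $e$ is not in $\mathcal U$;
- in the return corridors.

All other thresholds are $2T$. The policy $\psi_2$ differs in two ways. It never transmits at vertex gates, and at gate $e$ with $W=h$ it transmits exactly when $\delta<x_e$.

**Rare events.** Under either policy, each hub sojourn ends with age $0$ with probability at least $d(0)(1-\varepsilon)$. The number of cycles in a period thus has a geometric tail. By Minkowski's inequality, the period length $L$ has $L^4$ norm $O(T)$, also conditionally on the type of its first excursion.

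A period costs at most $\lambda L+L^2$ and uses at most $L$ packets. By the Cauchy–Schwarz inequality, an event of probability $O(\eta)$ contributes $O(1)$ to the expected cost and $O(T^{-2})$ to the expected number of packets. An event of probability $e^{-\Omega(k)}$ contributes $e^{-\Omega(k)}$ to both.

A period that starts with a loop therefore has expected cost at most $\sigma+e^{-\Omega(k)}$ and uses $e^{-\Omega(k)}$ packets on average.

For a period that starts with a trip, we may replace all later excursions by loops, since this changes the period with probability $O(\eta)$. The modified period does not depend on $\eta$. We may also disregard atypical excursions, more than $k$ cycles, and $k$ consecutive transmissions without a reset.

**Recovery at the hub.** Consider a stale arrival with carried age $x\le1.1T$. The transmitter is persistent at each hub visit until it decodes, at expected packet cost $\lambda K(\varepsilon)/D=A$. It is silent in the loops.

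The number of remaining loops in the period has a geometric tail and mean $(1-D)/D+\varepsilon=\beta/(\ell-1)$. The $i$-th of them costs $x\ell+O(i\ell^2)$ in expectation, and the AoII at the hub adds $O(kT)$. The rest of the period thus costs $A+\beta x+O(k^{12})$.

**The trip.** The following estimates hold up to $o(k^{13})$. The approach corridor is silent and costs $a_u^2/2$. The AoII accumulated at the gates is $O(kT)$.

A system entering the return corridor with age about $a_u$ is above $n_0$. It transmits until its first reset, at expected packet cost $B$ by Proposition 1. Its age then stays below $n_0$, so its total cost is $F$. A system that was reset at a gate stays silent until the hub, and pays $F^f$ if it enters the return corridor.

At each gate the transmitter is either persistent or silent. The equality case of Proposition 1 shows that a stale old entry at gate $e$ costs $V^s_{ue}$, and a freshly reset one costs $Y^f_{ue}$. An anchored entry costs $V^a_{ue}$ if it is persistent when $\Gamma_{ue}<0$ and silent when $\Gamma_{ue}>0$. With the opposite action it costs at most $V^a_{ue}+2\gamma$.

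The policy $\psi_2$ always takes the better action, so its trip through $u$ costs $\Phi_u$.

Under $\psi_1$, first let $u\notin\mathcal U$ and let $e$ be an edge at $u$. If $u$ is the younger endpoint, an anchored arrival at gate $e$ is persistent. If $u$ is the older endpoint, the younger one lies in $\mathcal U$, and the arrival is silent. The trip therefore costs $\Phi_u$. For $u\in\mathcal U$, (5) bounds the cost by

$$\Phi_u+D\kappa+2(1-D)\gamma\le\Phi_u+(1+\xi)\kappa.$$

Averaging over $u$ and applying Proposition 2 gives both cost bounds.

**The rates.** Let $\Pi_i$ be the expected number of packets that $\psi_i$ sends in the modified period. It is $O(1)$, because the period has expected cost $O(T^2)$ and $\lambda=\Theta(T^2)$. It is $\Omega(1)$, because a trip reaches the return corridor with probability bounded away from zero, and a typical such trip sends a packet.

An unconditioned period has $1+O(\eta)$ cycles and $\eta(\Pi_i+O(T^{-2}))$ packets on average. Also $\mu=\ell+O(1)$. The renewal-reward theorem gives $\bar R_{\psi_i}=(1+O(k^{-6}))\,\eta\Pi_i/\ell$. ∎
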